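# A short proof of the convergence rate of the refined MAVE ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a self-contained proof of the theorem of Yin and Li (2011) on the rate at which the refined MAVE ensemble recovers the central subspace. When errors are measured in units of the bandwidth, one iteration of the algorithm converges to a noiseless least-squares map that halves them. A sharp bound is therefore needed only for a single iteration started at the true subspace, and conditioning reduces that bound to variances of independent sums. The argument also removes the logarithm from the rate, which gives $\sqrt n$-consistency for structural dimensions up to four.

## 1. Introduction

Sufficient dimension reduction [Li (1991), Cook (1994)] replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that carry all its information about a response $Y\in\mathbb R^s$. Its target is the central subspace $\mathcal S_{Y|X}$, the smallest subspace $\operatorname{span}(B_0)$ for which $Y\perp\!\!\!\perp X\mid B_0^\top X$. We assume that this subspace exists, take $B_0$ semiorthogonal, and denote its dimension by $d$, where $1\le d<p$. We write $P_B$ for the orthogonal projection onto $\operatorname{span}(B)$.

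The minimum average variance estimator (MAVE) and its refinement (RMAVE) [Xia et al. (2002)] estimate the directions on which a conditional mean depends. Zhu and Zeng (2006), Xia (2007) and Wang and Xia (2008) reached the whole central subspace by transforming the response. Yin and Li (2011) unified these methods through random ensembles of transformations, and Fertl and Bura (2022) proved consistency of a related ensemble estimator. The main asymptotic result of Yin and Li, their Theorem 6.2, is that RMAVE applied to $e^{\iota T_1^\top Y},\ldots,e^{\iota T_m^\top Y}$ estimates $P_{B_0}$ at the rate

$$
a_n=\hbar^4+\frac{\log n}{n\hbar^d}+n^{-1/2},\qquad \hbar\propto n^{-1/(d+4)},
$$

as $n\to\infty$ and then $m\to\infty$. The difficulty lies in the rate for fixed $m$. They refer this to an external appendix, which we have not consulted, modelled on Xia (2007) and Wang and Xia (2008). That method expands the local linear coefficients and both sides of the normal equations to high order, uniformly in the current estimate.

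In this paper we prove the whole result, including the rate for fixed $m$, the behavior of the iteration and the accuracy of its initial value. We need neither those expansions nor U-statistics. The probabilistic tools are the inequalities of Bernstein and Markov and the law of large numbers. We obtain the rate $O_P(\hbar^4+n^{-1/2})$. The display in Yin and Li's theorem literally asserts $o_P(a_n)$, although their text describes an $O_P(a_n)$ bound. Our result gives $O_P(a_n)$ for every $d$, and $o_P(a_n)$ for $d\ge4$. Example 4.1 shows that the literal form is false in general.

Several ingredients have precedents. Controlling an iteration on the scale of a shrinking bandwidth is the idea of structural adaptation [Hristache et al. (2001)], which Dalalyan, Juditsky and Spokoiny (2008) used to bring a different estimator within a logarithm of the $\sqrt n$-rate for $d\le4$. The contraction factor $1/2$ appears in Xia (2006, 2007). Centering the predictor at its conditional mean is classical [Robinson (1988), Ma and Zhu (2012)]. For a single-index likelihood estimator, Xu et al. (2026) write the score as a linear form in the predictors, center it in this way, and condition on the index and the response. Lemma 4.2 uses the same device. Our contribution is to obtain the contraction from a noiseless limit, so that this device is needed at only one point.

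Section 2 treats the population problem. Section 3 describes the estimator and bounds its initial error. Section 4 proves the theorem, and Section 5 comments on its scope.

## 2. Characterizing the central subspace by gradients

The estimators below are rotation equivariant, so we take $B_0=(I_d,0)^\top$ and split $X$ as $(U,V)$, with $U=B_0^\top X$. Thus $Y\perp\!\!\!\perp V\mid U$. Let $f$ and $f_U$ be the densities of $X$ and $U$. Let $T_1,T_2,\ldots$ be i.i.d., with support $\Omega_T\subseteq\mathbb R^s$, and independent of the data. Put

$$
g_t(u)=E[(\cos t^\top Y,\ \sin t^\top Y)^\top\mid U=u],\qquad G_t(u)=\nabla g_t(u)\in\mathbb R^{d\times2}.
$$

We make the following assumptions.

**(A1)** *Predictor.* The density $f$ has bounded support and bounded second derivatives on $\mathbb R^p$. The function $u\mapsto E(X\mid B^\top X=u)$ is Lipschitz on $\mathbb R^d$, uniformly over semiorthogonal $B$ with $P_B$ near $P_{B_0}$.

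**(A2)** *Response.* Each $g_t$ has three bounded derivatives on $\mathbb R^d$, and $G_t(u)$ is continuous in $t$.

**(A3)** *Identifiability.* If $B$ is a semiorthogonal $p\times d$ matrix and every $g_t(U)$, $t\in\Omega_T$, is almost surely a function of $B^\top X$, then $P_B=P_{B_0}$.

These follow from conditions (C1), (C2) and (C3) of Yin and Li, respectively. We read (C1) as in Xia (2007), with $f$ smooth on all of $\mathbb R^p$. We read (C2), which bounds four derivatives of the conditional density of $Y$, as allowing differentiation under the integral over $y$. When $\Omega_T=\mathbb R^s$, (A3) is automatic, because characteristic functions determine distributions.

**Lemma 2.1.** *The columns of the matrices $G_t(u)$, for $t\in\Omega_T$ and $f_U(u)>0$, span $\mathbb R^d$.*

*Proof.* Otherwise, after rotating $U$, we have $\partial g_t/\partial u_1=0$ on $\{f_U>0\}$ for all $t\in\Omega_T$. Let $U^\lambda=(U_1+\lambda V_1,U_2,\ldots,U_d)$, where subscripts in this proof denote coordinates. By (A1), the regression $E(U_1\mid U^\lambda=\cdot)$ has a Lipschitz constant $L$ for all $\lambda$ in some interval $[0,\lambda_0]$. We show that every $g_t(U)$ is a function of $U^{\lambda_0}$, which contradicts (A3).

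Take two points of $\{f>0\}$ with the same $u_2,\ldots,u_d$ and different values of $g_t$. Between their first coordinates lies an interval $(z_-,z_+)$ on which $\partial g_t/\partial u_1\neq0$, and hence on which $f=0$. The slice of $\{f>0\}$ with these $u_2,\ldots,u_d$ therefore splits into a part $O_-$ where $u_1\le z_-$ and a part $O_+$ where $u_1\ge z_+$. Each part contains one of the two points. The gap

$$
\gamma(\lambda)=\inf_{O_+}(u_1+\lambda v_1)-\sup_{O_-}(u_1+\lambda v_1)
$$

is continuous, and $\gamma(0)>0$. Whenever $\gamma(\lambda)>0$, the regression is at most $z_-$ on the image of $O_-$ and at least $z_+$ on the image of $O_+$, so that $\gamma(\lambda)\ge(z_+-z_-)/L$. Thus the gap cannot close on $[0,\lambda_0]$, and the two points have different values of $U^{\lambda_0}$. $\square$

Let $Z\in\mathbb R^{2m}$ collect $\cos T_k^\top Y$ and $\sin T_k^\top Y$ for $k\le m$. Given the $T_k$, write $g(u)=E(Z\mid U=u)$, $G=\nabla g$ and $\varepsilon=Z-g(U)$. Then $\varepsilon$ is bounded and $E(\varepsilon\mid X)=0$.

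**Lemma 2.2.** *There are constants $\tau_0,\pi>0$ and events $\mathcal E_m$, determined by $T_1,\ldots,T_m$, such that $P(\mathcal E_m)\ge1-d(1-\pi)^m$ and, for $(T_1,\ldots,T_m)$ fixed in $\mathcal E_m$,*

$$
E\big[G(U)G(U)^\top I\{f(X)>\tau_0,\ f_U(U)>\tau_0\}\big]\quad\text{is positive definite.}
$$

*Proof.* By Lemma 2.1, choose $t_l\in\Omega_T$ and $x_l=(u_l,v_l)$ with $f(x_l)>0$, $l=1,\ldots,d$, such that the columns of the $G_{t_l}(u_l)$ span $\mathbb R^d$. They still do so when each $t_l$ varies in a small neighborhood. Each neighborhood has probability at least some $\pi>0$. Let $\mathcal E_m$ be the event that $T_1,\ldots,T_m$ visit all $d$ of them. Take $\tau_0$ below every $f(x_l)$ and $f_U(u_l)$, and use continuity in $x$. $\square$

The central mean subspace of $e^{\iota t^\top Y}$ lies in $\mathcal S_{Y|X}$ and contains the columns of the gradient $B_0G_t(u)$ wherever $f_U(u)>0$. Hence on $\mathcal E_m$ the $m$ central mean subspaces span $\mathcal S_{Y|X}$. In particular, the working dimension used by Yin and Li equals $d$ there.

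## 3. The RMAVE ensemble and its initial value

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be an i.i.d. sample. The kernel and bandwidths satisfy conditions (C4) and (C5) of Yin and Li.

**(A4)** *Kernel.* $K_0$ is a symmetric density on $\mathbb R$ with compact support and a bounded second derivative.

**(A5)** *Bandwidths.* $h_0\propto n^{-1/(p+4)}$ and $h_r=\max\{\varsigma h_{r-1},\hbar\}$, where $1/2<\varsigma<1$ and $\hbar\propto n^{-1/(d+4)}$.

On $\mathbb R^k$ put $K(z)=K_0(|z|)$ and $c_k=\int K$. The gradient of $K$ is Lipschitz. The trimming function $\rho$ has a bounded second derivative, vanishes up to a small threshold $\tau>0$, and is positive above it. Here "small" means $\tau\le\tau_0\min(c_p,c_d)$. Then, on $\mathcal E_m$, the matrices

$$
\Lambda_p=E[\rho(c_pf(X))G(U)G(U)^\top],\qquad \Lambda_d=E[\rho(c_df_U(U))G(U)G(U)^\top]
$$

are positive definite.

A semiorthogonal $p\times k$ matrix $A$ and a bandwidth $h$ determine

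$$
K_{ij}=h^{-k}K\big(A^\top(X_i-X_j)/h\big),\qquad \hat f_j=\frac1n\sum_iK_{ij},\qquad w_{ij}=\frac{\rho(\hat f_j)K_{ij}}{n^2\hat f_j},
$$

with $w_{ij}=0$ when $\hat f_j\le\tau$. The objective function is

$$
\sum_{i,j}w_{ij}\,\big|Z_i-a_j-b_j^\top B^\top(X_i-X_j)\big|^2,\qquad a_j\in\mathbb R^{2m},\quad b_j\in\mathbb R^{d\times2m}.\tag{1}
$$

A *sweep* minimizes (1) over the $(a_j,b_j)$ and then over $B\in\mathbb R^{p\times d}$. A change of basis in $B$ is absorbed by the $b_j$, so a sweep acts on subspaces. The estimator is computed in three steps.

1. *OPG.* With $A=I_p$ and $h=h_0$, let $\Gamma_j\in\mathbb R^{p\times2m}$ be the unrestricted local linear slope at $X_j$. Take the $d$ leading eigenvectors of $\Xi=n^{-1}\sum_j\rho(\hat f_j)\Gamma_j\Gamma_j^\top$.
2. *MAVE.* Starting there, run sweeps with the same weights to obtain $\hat B^{(0)}$.
3. *RMAVE.* For $r\ge1$, compute the weights from $A=\hat B^{(r-1)}$ and $h=h_r$. Run sweeps from $\hat B^{(r-1)}$ to obtain $\hat B^{(r)}$.

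Each $\hat B^{(r)}$ is orthonormalized. A stage may use any positive number of sweeps, or take a limit point of them.

Until Theorem 4.1 we fix $(T_1,\ldots,T_m)$ in $\mathcal E_m$. An $O(\cdot)$ bound on a random quantity is understood to hold with probability tending to one, uniformly in all its indices.

**Lemma 3.1.** *Let $k=p$ and $h=h_0$, or let $k=d$ and $h\in\{h_r\}$. Let the functions $\psi_\lambda(X,Z)$, which may depend on $n$ and $h$, be indexed by a fixed bounded Euclidean set. Suppose that, for a constant $C$, they satisfy $|\psi_\lambda|\le C$ and $P(\psi_\lambda\ne0)\le Ch^k$, and are $n^C$-Lipschitz in $\lambda$. Then*

$$
h^{-k}\Big|\frac1n\sum_i\psi_\lambda(X_i,Z_i)-E\psi_\lambda\Big|=O\big(h^2\sqrt{\log n}\big).
$$

*Proof.* By Bernstein's inequality, the left side exceeds $C'h^2\sqrt{\log n}$ at a given $(\lambda,h)$ with probability at most $2\exp(-cC'^2nh^{k+4}\log n)$ for large $n$, where $c>0$ depends only on $C$. The quantity $nh^{k+4}$ is bounded below. Take $C'$ large, and sum over the $O(\log n)$ bandwidths and over a net of mesh $n^{-C-2}$ and polynomial size. The Lipschitz bound handles the remaining $\lambda$. $\square$

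In particular $\hat f_j=O(1)$ for $A=I_p$ and for $A=B_0$. Since $K_{ij}=K_{ji}$, in both cases

$$
w_{ij}=O(n^{-2}h^{-k}),\qquad \sum_iw_{ij}=O(n^{-1}),\qquad\sum_jw_{ij}=O(n^{-1}).\tag{2}
$$

The next lemma uses the fact that MAVE and OPG agree when the local design is isotropic; see also Pautrel and Portier (2026).

**Lemma 3.2.** $\|P_{\hat B^{(0)}}-P_{B_0}\|=o_P(h_0)$.

*Proof.* Write $h=h_0$ and $z_{ij}=(X_i-X_j)/h$. For untrimmed $j$, let $\bar z_j$ and $S_j$ be the mean and covariance of the $z_{ij}$ under the probabilities $p_{ij}=K_{ij}/(n\hat f_j)$. By Lemma 3.1 and the Lipschitz continuity of $f$, their moments up to order three are within $O(h)$ of those of $K/c_p$. Thus $S_j=\sigma^2I_p+O(h)$ with $\sigma>0$, and the first and third moments are $O(h)$. Taylor's formula for $g$ now gives

$$
\Gamma_j=B_0G(U_j)+N_j+O(h^2),\qquad N_j=h^{-1}S_j^{-1}\sum_ip_{ij}(z_{ij}-\bar z_j)\varepsilon_i^\top .
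$$

Lemma 3.1 gives $N_j=O(h\sqrt{\log n})$. Given the $X_i$, the average $n^{-1}\sum_j\rho(\hat f_j)N_jG(U_j)^\top$ is linear in the $\varepsilon_i$, with coefficients $O(1/(nh))$ by (2). It is therefore $O_P(n^{-1/2}h^{-1})=o_P(h)$. Hence $\Xi=B_0(\Lambda_p+o_P(1))B_0^\top+o_P(h)$.

Put $Q(B)=\operatorname{tr}[(I_p-P_B)\Xi]$ and $\delta=\|P_B-P_{B_0}\|$. These expansions show that, for some $c>0$ and uniformly in $B$,

$$
Q(B_0)=O(h^2\log n),\qquad Q(B)-Q(B_0)\ge c\delta^2-o_P(h)\,\delta .
$$

The minimum of (1) over the $(a_j,b_j)$ is a term free of $B$ plus

$$
\frac{h^2}n\sum_j\rho(\hat f_j)\min_b\|S_j^{1/2}(\Gamma_j-Bb)\|_F^2=h^2\sigma^2(1+O(h))\,Q(B).
$$

Sweeps do not increase this minimum, and they start from the minimizer of $Q$. So $Q(\hat B^{(0)})\le(1+O(h))Q(B_0)$. At $B=\hat B^{(0)}$ we obtain $c\delta^2\le o_P(h)\delta+O(h^3\log n)$, whence $\delta=o_P(h)$. $\square$

## 4. Consistency and convergence rate

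At bandwidth $h$, we give the subspace spanned by $\binom{I_d}{h\theta}$ the coordinate $\theta\in\mathbb R^{(p-d)\times d}$. Its projection is within $h\|\theta\|$ of $P_{B_0}$, where $\|\cdot\|$ is the operator norm. Let $\Phi_h(\alpha,\theta)$ be the coordinate reached by one sweep that starts at $\theta$ and takes its weights from $\alpha$.

**Lemma 4.1.** *Fix $\kappa\in(1/2,\varsigma)$. There is an $\eta>0$ such that, with probability tending to one, for all $h\in\{h_r\}$ and $\|\alpha\|,\|\theta\|\le\eta$, the sweep is uniquely defined and*

$$
\|\Phi_h(\alpha,\theta)-\Phi_h(0,0)\|\le\kappa\max(\|\alpha\|,\|\theta\|).
$$

*Moreover, $\max_h\|\Phi_h(0,0)\|=o_P(1)$.*

*Proof.* We identify the limit of $\Phi_h$ and then differentiate it.

*Rescaling.* For a center $x=(u,v)$ in the support of $X$ and $\|\alpha\|\le1$, put

$$
\xi_i=\frac{U_i-u}h,\qquad\omega_i=V_i-v,\qquad W_i=\binom{\xi_i}{\omega_i},\qquad e_i=\frac{Z_i-g(u)}h-G(u)^\top\xi_i .
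$$

The kernel weight of observation $i$ is $K_i=h^{-d}K\big((I_d+h^2\alpha^\top\alpha)^{-1/2}(\xi_i+\alpha^\top\omega_i)\big)$. Where $K_i\ne0$, the vector $W_i$ is bounded and $e_i=\varepsilon_i/h+O(h)$.

Write $B=\binom{D_1}{hD_2}$ and $D=\binom{D_1}{D_2}$, and replace $a_j$ by $g(U_j)+ha_j$. With center $X_j$, the residual in (1) becomes $h$ times

$$
G(U_j)^\top\xi_i+e_i-a_j-b_j^\top D^\top W_i .
$$

The sweep starts at $D=\binom{I_d}{\theta}$ and returns $\Phi_h=D_2D_1^{-1}$. Its normal equations involve only $\theta$, the $G(U_j)$, and the values at $x=X_j$ of

$$
M_h(x,\alpha)=\frac1n\sum_iK_i\binom1{W_i}(1,\ W_i^\top,\ e_i^\top).
$$

This matrix and its $\alpha$-derivative are within $O(h\sqrt{\log n})$ of

$$
M(x,\alpha)=\iint K(\xi+\alpha^\top\omega)\binom1W(1,\ W^\top,\ 0)\,f(u,v+\omega)\,d\xi\,d\omega,\qquad W=\binom\xi\omega,
$$

and its $\alpha$-derivative. Indeed, the substitution $U_i=u+h\xi$ shows that the expectations differ from these limits by $O(h)$. Lemma 3.1, with $\lambda=(x,\alpha)$, bounds the fluctuations, with a loss of one factor of $h$ in the columns containing $e_i$. Differentiation in $\alpha$ loses nothing further, since it only replaces $K$ by $\nabla K$ times a bounded factor.

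*The limit.* The top left entry of $M$ is $c_df_U(u)$. Replacing $M_h$ by $M$, and averages over $j$ by expectations, turns (1) into $h^2$ times the noiseless criterion

$$
E\Big[\rho(c_df_U(U))\,\big|G(U)^\top\xi-a(X)-b(X)^\top D^\top W\big|^2\Big].\tag{3}
$$

Here $\omega=V^*-V$ and $\xi=\zeta-\alpha^\top\omega$, where $V$ and $V^*$ are i.i.d. given $U$, and $\zeta$ is independent of $(U,V,V^*)$ with density $K/c_d$. Let $\Phi$ be the sweep map of (3).

Both least-squares problems in this sweep are nonsingular near the origin. In the first, the regressor $\zeta+(\theta-\alpha)^\top\omega$ is bounded and has covariance at least $\operatorname{var}(\zeta)$ given $X$. In the second, $b=G(U)$ at $\alpha=\theta=0$, and $W$ has a density given $U$. So the quadratic part of (3) vanishes at $D$ only if $D\Lambda_dD^\top=0$, that is, only if $D=0$. Nonsingularity persists nearby by continuity.

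With probability tending to one, all centers with $c_df_U(U_j)<\tau/2$ are trimmed for every $\alpha$. At the other centers, $(a_j,b_j)$ is a smooth function of $(\theta,G(U_j),M_h(X_j,\alpha))$ on a fixed compact set. The coefficients of the normal equations for $D$ are averages over $j$ of continuously differentiable functions of the same arguments. We may therefore replace $M_h$ by $M$ in these averages and in their first derivatives, with uniformly vanishing error. What remains are i.i.d. averages of bounded equicontinuous functions of $(\alpha,\theta)$, which converge uniformly by the law of large numbers. Since $D_1=I_d$ at the origin in the limit problem, we conclude that

$$
\Phi_h\to\Phi\ \text{ in }C^1\text{ near the origin, in probability, uniformly over }h\in\{h_r\}.\tag{4}
$$

*The derivative.* If $\theta=0$, the choice $a=0$, $b=G(U)$, $D=B_0$ fits (3) exactly. Hence $\Phi(\alpha,0)=0$.

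If $\alpha=0$, then $\xi=\zeta$ is centered and independent of $(X,\omega)$. The first regression gives $b=G(U)+O(\|\theta\|^2)$ and $a=-b^\top\theta^\top\bar\omega$, where $\bar\omega=E(\omega\mid X)=E(V\mid U)-V$. Up to $O(\|\theta\|^2)$, the new $D$ therefore minimizes

$$
E\Big[\rho(c_df_U(U))\,\big|G(U)^\top\{(I_d-D_1)^\top\zeta+\theta^\top\bar\omega-D_2^\top\omega\}\big|^2\Big].
$$

Now $\bar\omega-\omega/2=E(V\mid U)-(V+V^*)/2$ is symmetric in $(V,V^*)$, whereas $\omega$ is antisymmetric. The two are thus orthogonal given $U$, and the minimizer is $D_1=I_d$, $D_2=\theta/2$.

So $\Phi(0,0)=0$, and the derivative of $\Phi$ at the origin is $(\alpha,\theta)\mapsto\theta/2$. The lemma follows from (4) and the mean value inequality. $\square$

It remains to bound one sweep from the truth at the final bandwidth.

**Lemma 4.2.** $\hbar\,\|\Phi_\hbar(0,0)\|=O_P(\hbar^4+n^{-1/2})$.

*Proof.* Write $h=\hbar$. The weights now depend only on the $U_i$. The slopes $b_j$ and the residuals $R_{ij}=Z_i-a_j-b_j^\top(U_i-U_j)$, on the original scale, depend only on the $(U_i,Y_i)$. By the preceding proof, they are $O(1)$ where $w_{ij}\ne0$.

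Let $W_{ij}$ denote $W_i$ with center $X_j$. The normal equations for $D$ are

$$
h\sum_{i,j}w_{ij}W_{ij}W_{ij}^\top(D-B_0)\,b_jb_j^\top=\sum_{i,j}w_{ij}W_{ij}(b_jR_{ij})^\top .
$$

The operator applied to $h(D-B_0)$ has a nonsingular limit, as shown above. For each $j$, the residuals are orthogonal to affine functions of $U_i$ under the weights $w_{ij}$. Thus the upper block of the right side vanishes, and $V_j$ drops out of the lower block. With $\mu(u)=E(V\mid U=u)$, it suffices to bound what is left:

$$
\sum_i\{V_i-\mu(U_i)\}\Big(\sum_jw_{ij}b_jR_{ij}\Big)^{\!\top}+\sum_j\Big(\sum_iw_{ij}\,\mu(U_i)R_{ij}^\top\Big)b_j^\top.\tag{5}
$$

For the first sum, condition on all the $(U_i,Y_i)$. Because $Y\perp\!\!\!\perp V\mid U$, the bounded vectors $V_i-\mu(U_i)$ are independent and centered. Their coefficients are fixed, and are $O(n^{-1})$ by (2). This sum is therefore $O_P(n^{-1/2})$.

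For the second sum, let $\nu_{ij}$ be the residuals from the local linear fit of $\mu(U_i)$ on $U_i$ at an untrimmed center $j$. The ratio $\mu(u)=\int vf(u,v)\,dv/f_U(u)$ has a uniformly Lipschitz gradient near such centers, and the rescaled local designs are uniformly nonsingular. So $\nu_{ij}=O(h^2)$ where $w_{ij}\neq0$. Taking residuals is an orthogonal projection that annihilates the linear Taylor polynomial of $g$ at $U_j$. Hence

$$
\sum_iw_{ij}\,\mu(U_i)R_{ij}^\top=\sum_iw_{ij}\nu_{ij}Z_i^\top=\sum_iw_{ij}\nu_{ij}\varepsilon_i^\top+O(h^4/n).
$$

Given the $U_i$, the last sum has independent centered terms. By (2), its conditional expected norm is $O(h^2n^{-1}(nh^d)^{-1/2})=O(h^4/n)$. Summing these norms over $j$ and using $b_j=O(1)$ shows that the second sum in (5) is $O_P(h^4)$. $\square$

Let $r_n=\lceil\log n/\log(1/\varsigma)\rceil$, and put

$$
\Delta_n=\sup_{r\ge2r_n}\|P_{\hat B^{(r)}}-P_{B_0}\|.
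$$

This bounds the error of the algorithm run to convergence, and also of any version stopped after at least $2r_n$ stages.

**Theorem 4.1.** *Suppose that* (A1)–(A5) *hold. Conditionally on any $(T_1,\ldots,T_m)$ in $\mathcal E_m$, we have $\Delta_n=O_P(\hbar^4+n^{-1/2})$. Consequently, for every sequence $\ell_n\to\infty$,*

$$
\limsup_{n\to\infty}P\big(\Delta_n>\ell_n(\hbar^4+n^{-1/2})\big)\le d(1-\pi)^m,\tag{6}
$$

*and the right side tends to zero as $m\to\infty$.*

*Proof.* Let $\alpha_r$ be the coordinate of $\hat B^{(r-1)}$ at bandwidth $h_r$, and put $\varphi_h=\|\Phi_h(0,0)\|/(1-\kappa)$. By Lemmas 3.2 and 4.1, with probability tending to one the inequality of Lemma 4.1 holds, $\|\alpha_1\|\le\eta$, and $\max_h\varphi_h\le(\varsigma-\kappa)\eta$. We work on this event.

Suppose that $\|\alpha_r\|\le\eta$. Stage $r$ iterates $\theta\mapsto\Phi_{h_r}(\alpha_r,\theta)$ from $\theta=\alpha_r$. By induction on the sweeps, each of its outputs satisfies

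$$
\|\theta\|\le\kappa(\|\alpha_r\|+\varphi_{h_r})+(1-\kappa)\varphi_{h_r}=\kappa\|\alpha_r\|+\varphi_{h_r}\le\varsigma\eta .\tag{7}
$$

Passing to the next bandwidth multiplies coordinates by $h_r/h_{r+1}\le1/\varsigma$. Hence $\|\alpha_r\|\le\eta$ for every $r$.

For large $n$ and $r\ge r_n$ we have $h_r=\hbar$, so (7) gives $\|\alpha_{r+1}\|\le\kappa\|\alpha_r\|+\varphi_\hbar$. Since $\kappa^{r_n}\le1/n$, it follows that

$$
\Delta_n\le\frac{\hbar\eta}n+\frac{\hbar\varphi_\hbar}{1-\kappa}.
$$

Lemma 4.2 now proves the conditional assertion. Dominated convergence over $(T_1,\ldots,T_m)$ and Lemma 2.2 give (6). $\square$

Since $\hbar^4+n^{-1/2}\le a_n$, this establishes the rate of Yin and Li for every $d$. If $d\ge4$, then $\ell_n=\epsilon a_n/(\hbar^4+n^{-1/2})$ diverges for every $\epsilon>0$, and (6) yields

$$
\lim_{m\to\infty}\limsup_{n\to\infty}P(\Delta_n/a_n>\epsilon)=0.\tag{8}
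$$

This is their display (17), with the inner limit taken as an upper limit. The next example shows that (8) cannot hold for all $d$.

**Example 4.1.** Let $p=2$, $f(x)\propto(1-|x|^2)_+^3$ and $Y=\beta^\top X+N$, where $|\beta|=1$ and $N$ is an independent standard normal variable. Take standard normal frequencies. All the regularity conditions hold, with $d=1$ and $a_n\sim n^{-1/2}$.

Choose $\beta$ and $\beta'$ at an acute angle with $\|P_\beta-P_{\beta'}\|=n^{-1/2}$. The Kullback–Leibler divergence between the two sample laws is at most $n|\beta-\beta'|^2/2\le1$. By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$. No estimate is at distance less than $n^{-1/2}/2$ from both projections. By equivariance, the law of the error does not depend on $\beta$. So the error is at least $n^{-1/2}/2$ with probability at least $(1-2^{-1/2})/2$, whatever the value of $m$. Thus (8) fails for $\epsilon<1/2$.

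## 5. Discussion

The proof separates two tasks that earlier arguments carry out together. Uniform control over the current estimate is needed only for the contraction, where an $o_P(1)$ error suffices. The sharp rate is needed only at $B_0$, where the weights and local fits do not involve $V$. For $d\le4$ the resulting rate is $n^{-1/2}$, whereas $a_n$ gives this only for $d\le3$.

Apart from (A2) and (A3), we used only the boundedness of the sine and cosine. The theorem therefore holds for any family of bounded transformations satisfying these two conditions. Condition (A3) holds whenever the closed linear span of the family in $L_2$ contains all indicators, because the functions $\phi$ with $E[\phi(Y)\mid X]=E[\phi(Y)\mid B^\top X]$ form the kernel of a bounded linear operator. This observation is the substance of Theorem 2.1 of Yin and Li (2011).

Lemma 4.2 uses the conditional independence of $Y$ and $V$ given $U$. The argument is thus specific to the central subspace. It does not, as written, treat an ensemble whose central mean subspaces span only a proper part of it. By Lemma 2.2, the probability of drawing such an ensemble decays geometrically in $m$.
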